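\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Unknown Parameters in the Subgames of\\ Nonsmooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing an $M$-Lipschitz convex function to accuracy $\eps$, starting within distance $R$ of a minimizer, takes $P=M^2R^2/\eps^2$ subgradient calls. When the parameters are known, so is the optimal number of remaining calls after any history of oracle answers. We ask how many \emph{additional} calls a method needs if it knows only that $M,R\geq1\geq\eps$. To continue from an arbitrary given history, the optimal overhead is $P^{\sqrt2-1}$, up to logarithmic factors. From the initial point, it is governed by the functional square root of the logarithm: overhead $O(\exp((\log P)^a))$ is attainable for every $a>0$, whereas no power of $\log P$ is, even if $M$ and $R$ are known. Finally, a single run can meet the optimal bounds of all the subgames it passes through with overhead $\sqrt P$, up to a logarithmic factor. The upper bounds hold in every dimension and count only oracle calls. The lower bounds hold for all deterministic methods in infinite dimension.
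\end{abstract}

\section{Introduction}

Consider the problem
$$\min_x f(x)$$
for a convex function $f$ on a real Hilbert space. We access $f$ through an oracle $x\mapsto(f(x),g)$, with $g\in\partial f(x)$ selected by an adversary. We place the initial point at $x_0=0$ and write $\cF_{M,R}$ for the $M$-Lipschitz convex functions having a minimizer $x_\star$ with $\|x_\star\|\leq R$. A \emph{history} $\cH=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ is a finite list of queries and answers beginning at $x_0$. The members of $\cF_{M,R}$ that agree with it form the subclass $\cF^{\cH}_{M,R}$.

In high dimension, the minimax number of calls needed to bring the objective gap below $\eps$ is, up to rounding,
$$P=M^2R^2/\eps^2;$$
see~\cite{NY,KLM}. Subgame perfection~\cite{SPGM} is a stronger demand: after any history $\cH$, the method must be minimax optimal on $\cF^{\cH}_{M,R}$. Grimmer and Wang~\cite{GW} proved that the Kelley cutting plane-Like Method (KLM) of Drori and Teboulle~\cite{KLM} meets this demand. In terms of oracle calls, their theorem says that the cost of finishing from $\cH$ is, up to rounding,
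\begin{equation}\label{eq:kappa}
\kappa_{\cH}(\eps)=\frac{M^2\,(R^2-D_{\cH}(\eps))}{\eps^2}.
\end{equation}
Here $D_{\cH}(\eps)$ is the squared distance from $x_0$ to the set where the cutting-plane model lies at least $\eps$ below the best observed value.

KLM needs $M$, $R$ and its iteration budget as inputs, and~\cite{GW} poses the removal of unknown parameters as an open direction. The parameter-free guarantees that we know of lose a multiplicative factor. This factor is doubly logarithmic in~\cite{CH22} and asymptotically constant in~\cite{DM}; see~\cite{JTZ} for methods of optimal order under unknown growth and smoothness. The greedy method of~\cite{DT} has the exact minimax rate without parameters, but it minimizes $f$ over a subspace at each step.

Less is known about what adaptivity must cost. Carmon and Hinder~\cite{CH24} proved lower bounds for stochastic oracles and noted the lack of general ones for exact oracles. Exact optimality at every horizon is impossible for fixed stepsize sequences~\cite{ZG} and, more generally, for fixed-step methods~\cite{Zoll}. These two results do not cover methods that react to the oracle's answers.

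We measure the cost additively, against the benchmark~\eqref{eq:kappa}. A \emph{parameter-free method} is a deterministic rule that takes a history as its only input, keeps querying, and reports an output after each call. It has \emph{overhead $W$ from $\cH$} if, for all $M,R\geq1$, all $\eps\in(0,1]$, all $f\in\cF_{M,R}^{\cH}$ and all valid answers, its output after $K$ further calls has gap less than $\eps$ whenever
$$K\geq\kappa_{\cH}(\eps)+W(P).$$
The conditions $M,R\geq1\geq\eps$ fix units, much as in~\cite{CH24}. No upper bound on $M$ or $R$ and no lower bound on $\eps$ is given. The starting history may have been produced by anyone, as in Hallak's study~\cite{Hallak} of smooth problems with known smoothness.

\paragraph{Contributions and organization.}
Section~\ref{sec:value} records how $\kappa_{\cH}$ responds to an arbitrary query. Section~\ref{sec:method} designs a planning subproblem through which one query serves many accuracies at once.

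In Section~\ref{sec:any}, we show that the optimal overhead from arbitrary histories has exponent exactly $\sqrt2-1$: overhead $O(P^{\sqrt2-1}\log^4(2P))$ is attainable and $o(P^{\sqrt2-1})$ is not. That method depends on the history at which it takes over. We also give a method that meets the benchmark from every history of its run simultaneously, with overhead $O(\sqrt P\log(2nP))$ from a history of $n$ records. It is a parameter-free method that is subgame perfect up to this many calls.

In Section~\ref{sec:start}, we show that starting afresh is far cheaper. Under mild growth conditions, overhead $O(W)$ is attainable whenever $W(W(x))\geq\log x$. Conversely, for every attainable nondecreasing overhead $W$, a function of order $(1+W(4x^2))\log x$ satisfies this same inequality. Adaptivity thus costs more than any power of $\log P$ but less than any power of $P$ for minimax optimality, while it costs a power of $P$ for subgame perfection.

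Our upper bounds hold in any dimension. They concern oracle calls only, and their constants are large. Our lower bounds are stated in $\ell^2$ and allow arbitrary queries and outputs. Constants in $O(\cdot)$ are universal unless we say otherwise.

\section{The Value of a Subgame}\label{sec:value}

Given $\cH$, let $\bar f=\min_if_i$. For each \emph{level} $\eps>0$, define
$$Z_{\cH}(\eps)=\{y: f_i+\ip{g_i}{y-x_i}\leq\bar f-\eps\ \text{ for all }i\}.$$
Let $z_{\cH}(\eps)$ be the point of least norm in this set and let $D_{\cH}(\eps)=\|z_{\cH}(\eps)\|^2$, with $D_{\cH}(\eps)=\infty$ if the set is empty. These are the projections used by level methods~\cite{LNN,BN}. We drop the subscript when it is clear.

The sets $Z(\eps)$ shrink as $\eps$ or the history grows. The function $D$ is nondecreasing, convex and lower semicontinuous, so it is continuous on the interval where it is finite. The projection inequality $\|y-z(\eps)\|^2\leq\|y\|^2-D(\eps)$ for $y\in Z(\eps)$ gives
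\begin{equation}\label{eq:holder}
\|z(\eps)-z(\eps')\|^2\leq|D(\eps)-D(\eps')|.
\end{equation}
All our methods output the best point queried. If its gap is at least $\eps$, then $x_\star\in Z(\eps)$ and so $D(\eps)\leq R^2$. A zero subgradient identifies a minimizer, so in upper bounds we assume that none is returned.

\begin{lemma}\label{lem:step}
Suppose $D(\eps)<\infty$ and an arbitrary query $x$ returns the subgradient $g\neq0$. Then the updated value $D_+(\eps)$ satisfies
$$\frac{D_+(\eps)-D(\eps)}{\eps^2}\geq\frac{(1+u(\eps))_+^2}{\|g\|^2},\qquad\text{where}\quad u(\eps)=\frac{\ip{g}{z(\eps)-x}}{\eps}.$$
\end{lemma}
\begin{proof}
Any $y$ in the updated set lies in $Z(\eps)$ and has $\ip{g}{y-x}\leq-\eps$. Hence $\ip{g}{z(\eps)-y}\geq\eps(1+u(\eps))$. Now apply Cauchy--Schwarz and the projection inequality.
\end{proof}

In particular, querying $z(\eps)$ lowers $\kappa(\eps)$ by at least one, so any number of such calls exceeding $\kappa(\eps)$ suffices. The converse is the construction of~\cite{GW}, with directions chosen by a resisting oracle~\cite{NY} so that no span condition is needed.

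\begin{lemma}\label{lem:hard}
In $\ell^2$, let $\cH$ come from an $M$-Lipschitz convex function, and let $K\geq0$ be an integer with $K+1\leq\kappa_{\cH}(\eps)$. Every deterministic method has gap at least $\eps$ after $K$ further calls for some $f\in\cF^{\cH}_{M,R}$ and some valid answers.
\end{lemma}
\begin{proof}
Treat the output as query $K+1$. At query $j$, choose a unit vector $e_j$ orthogonal to $z(\eps)$, to the subgradients in $\cH$, to $e_1,\dots,e_{j-1}$, and to all points so far, including the current one. Set
$$f(y)=\max\Big\{\max_i\big(f_i+\ip{g_i}{y-x_i}\big),\ \bar f+M\max_{j\leq K+1}\ip{e_j}{y},\ \bar f-\eps\Big\}.$$
The piece with index $j$ equals $\bar f$ at query $j$ and at all earlier points. So $f$ agrees with $\cH$, each answer can be given using only the directions already chosen, and the output has value at least $\bar f$. The minimum $\bar f-\eps$ is attained at $z(\eps)-(\eps/M)\sum_je_j$, whose squared norm is $D(\eps)+(K+1)\eps^2/M^2\leq R^2$.
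\end{proof}

\begin{corollary}\label{cor:waste}
Let a method on $\ell^2$ have overhead $W$ from $\cH$, and fix $M,R\geq1\geq\eps$. Suppose its next $t$ queries can be answered so that the resulting history $\cH'$ comes from an $M$-Lipschitz convex function and
$\kappa_{\cH'}(\eps)\geq\max\{1,\kappa_{\cH}(\eps)-t+\Delta\}$. Then $W(P)>\Delta-2$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:hard}, the method can still fail after $t+\lfloor\kappa_{\cH'}(\eps)\rfloor-1>\kappa_{\cH}(\eps)+\Delta-2$ calls.
\end{proof}

\section{Serving Many Accuracies with One Query}\label{sec:method}

Let $t$ count the calls made since the starting history, and write $D_t$ and $z_t$ for the current quantities. Let $M_t$ be the maximum of $1$ and the subgradient norms in the current history, so that $M_t\leq M$. Given a measure $w$ on levels, the query
\begin{equation}\label{eq:query}
x=\frac{\int\eps^{-1}z_t(\eps)\,dw}{\int\eps^{-1}\,dw}\qquad\text{ensures}\qquad\int u\,dw=0
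\end{equation}
for every answer. The same tilted average appears in MetaGrad~\cite{MetaGrad}. By Lemma~\ref{lem:step}, the levels then gain at least one call on average. The difficulty is that the adversary can give all of the gain to a few lightly weighted levels. We counter this by grouping levels so that a large gain for one forces a large gain for its group. We balance the groups with a logarithmic barrier, a device also used to combine bandit algorithms~\cite{Corral}.

\subsection{The Planning Subproblem}

A \emph{group} is a set of levels equipped with a measure $\nu$, an exponent $p\geq2$, a coefficient $\beta\geq0$, an entry time $t_0$, and a \emph{score} $G_t(\eps)\in[0,\infty]$ for each $t\geq t_0$. Only finitely many groups enter by any given time. Levels with infinite score are ignored, and a group is \emph{open} while some score is finite. For an open group and $c<\inf G_t$, define
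$$S=G_t-c,\qquad Y_t(c)=\int S^{-p}\,d\nu,\qquad\Psi_t(c)=-\log Y_t(c)-\beta Y_t(c),$$
and the weights
$$dw=p\,\big(1/Y_t(c)+\beta\big)\,S^{-p-1}\,d\nu.$$
Their total mass is $|w|=-\Psi_t'(c)$. Fix $\eta=1/4000$ and a sufficiently large universal constant $B\geq2/\eta$.

\begin{algorithm}[H]
\caption{The Parameter-Free Level Method (PFLM)}
Given a starting history and a family of groups, for $t=0,1,2,\dots$
\begin{itemize}
\item Admit the groups with entry time $t$. If no group is open, query $x_0$ and go to the next $t$.
\item Find $c_t$ maximizing $c+B\sum\Psi_t(c)$, where the sum is over the open groups.
\item Query the point~\eqref{eq:query}, taking for $w$ the sum of the open groups' weights at $c_t$.
\end{itemize}
\end{algorithm}

We require three properties of each group.
\begin{itemize}
\item[(G1)] $G_{t_0}\geq9(t_0+3)$. Wherever $G_t$ is finite, $D_t$ is finite and $G_{t+1}\geq G_t+(1+u)_+^2$.
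\item[(G2)] While the group is open, $0<Y_t(c)<\infty$, the integrals in~\eqref{eq:query} converge, and $Y_t(c)\to\infty$ as $c\uparrow\inf G_t$. Moreover, $\Psi_t(c)\geq0$ whenever $t_0+3\leq c\leq\frac13\inf G_t$.
\item[(G3)] If $|w|\leq1/B$, then $S\geq12(p+1)$ at every level. If in addition $\|g\|\leq2M_t$, $\int(1+u)\,dw\geq0$, and $u>S/(4p)$ at some level, then $Y_{t+1}(c+1)\leq(1-\eta)Y_t(c)$.
\end{itemize}
Each $\Psi_t$ grows at most logarithmically as $c\to-\infty$. Together with (G2), this shows that $c_t$ exists. Stationarity gives $\sum|w|=1/B$.

\subsection{Guarantee of PFLM}

For the analysis, if a group is open for the last time at $t$, we define all its later functions $\Psi$ to be the constant $\max\{0,\Psi_t(c_t)\}+1$. Let $\Phi_t(c)=c+B\sum\Psi_t(c)$, now summed over all admitted groups.

\begin{proposition}\label{prop:master}
Under (G1)--(G3), $\Phi_t(c_t)\geq t-\log_2M$ whenever some group is open.
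\end{proposition}
\begin{proof}
We first show that
\begin{equation}\label{eq:pointwise}
\big(S+(1+u)_+^2-1\big)^{-p}\leq S^{-p}(1-2pu/S)\qquad\text{if }S\geq12(p+1)\text{ and }u\leq S/(4p).
\end{equation}
It suffices to treat $u\geq-1$, since lowering $u$ further only increases the right side. Put $y=u/S$. On $y\leq1/(4p)$, the second derivative of $(1-2py)^{-1/p}$ is at most $24(p+1)$. Hence $(1-2py)^{-1/p}\leq1+2y+Sy^2$, which is~\eqref{eq:pointwise}.

Call a step \emph{exceptional} if $\|g\|>2M_t$, and let $b_t\leq\log_2M$ count such steps before time $t$. We prove by induction that $\sup\Phi_t\geq t-b_t$. The supremum is infinite when no group is open, in particular before the first admission.

\emph{Admissions.} Suppose $c$ attains the bound before the admissions at time $t$, and let $\tau=t+3$. If $c<3\tau$, each new group has $\Psi_t(c)\geq\Psi_t(3\tau)\geq0$ by (G1) and (G2), so $c$ still attains the bound. If $c\geq3\tau$, all scores are at least $3\tau$. Then every $\Psi_t(\tau)$ is nonnegative and $\Phi_t(\tau)\geq\tau$.

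\emph{Queries.} Scores never decrease, so neither does the value of $\Phi$ at $c_t$. This handles exceptional steps. For any other step, put $\delta=\Psi_{t+1}(c_t+1)-\Psi_t(c_t)$ for each open group. We must show $\sum\delta\geq0$.

A group that closes has $\delta\geq1$. For the others, convexity of $Y\mapsto-\log Y-\beta Y$ gives
$$\delta\geq\big(1/Y_t(c_t)+\beta\big)\big(Y_t(c_t)-Y_{t+1}(c_t+1)\big).$$
Applying~\eqref{eq:pointwise} with $u=-1$ shows that $\delta\geq-2|w|$ always. If $\int(1+u)\,dw<0$, this implies $\delta\geq2\int u\,dw$. If $u\leq S/(4p)$ at every level, \eqref{eq:pointwise} gives the same bound. In the remaining case, (G3) gives $\delta\geq\eta$.

So either every group has $\delta\geq2\int u\,dw$, and $\sum\delta\geq0$ by~\eqref{eq:query}, or some group has $\delta\geq\eta$, and $\sum\delta\geq\eta-2/B\geq0$.
\end{proof}

\section{The Optimal Overhead from an Arbitrary History}\label{sec:any}

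Throughout, $\alpha=\sqrt2-1$, so that $\alpha(2+\alpha)=1$.

\begin{theorem}\label{thm:any-upper}
There is a parameter-free method with overhead $O(P^\alpha\log^4(2P))$ from every history.
\end{theorem}

\begin{theorem}\label{thm:any-lower}
There is a universal constant $c_0>0$ such that, if a parameter-free method on $\ell^2$ has overhead $W$ from every history, then $W(P)\geq c_0P^\alpha$ for arbitrarily large values of $P$. This holds even if the guarantee is only required for $M=1$.
\end{theorem}

Subgame perfection asks one run to be optimal from all of its histories at once. This is possible with a somewhat larger exponent.

\begin{theorem}\label{thm:consistent}
There is a parameter-free method that, started from any history, has overhead $O(\sqrt P\log(2nP))$ from every history of its run, where $n$ is the number of records in that history.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:any-upper}}\label{subsec:any-upper}

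\paragraph{The grid.}
A \emph{guess} is a triple $(\hat M,\hat R,i)$, where $\hat M,\hat R\in\{1,2,4,\dots\}$ and $i\geq1$ is an integer. Its size is $\hat P=\hat M^2\hat R^24^i$. At most $j^2$ guesses have size $4^j$. Consider the interval $\{\eps\in[2^{-i},2^{1-i}]:D_0(\eps)\leq\hat R^2\}$, discarding the guess if it is empty. On this interval,
$$F(\eps)=D_0(\eps)/\hat R^2+2^i\eps$$
is continuous and strictly increasing, with values in $[1,3]$. The \emph{grid} of the guess consists of the levels at which $F(\eps)-F(2^{-i})$ is a multiple of $1/\hat P$. It has at most $3\hat P$ levels. A grid level is \emph{live} while $M_t\leq\hat M$ and $D_t(\eps)\leq\hat R^2$.

Given $M,R,\eps$ with $D_0(\eps)\leq R^2$, choose $\hat M\in[M,2M)$, $\hat R\in[R,2R)$ and $i$ with $2^{-i}<\eps\leq2^{1-i}$. Then $P\leq\hat P\leq64P$. The \emph{target} $\eps'$ is the largest level of this grid not exceeding $\eps$. It satisfies $\eps/\eps'\leq1+1/\hat P$ and $D_0(\eps')\geq D_0(\eps)-\hat R^2/\hat P$. For the starting history $\cH$, therefore,
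\begin{equation}\label{eq:round}
\kappa_{\cH}(\eps')\leq(1+1/\hat P)^2\kappa_{\cH}(\eps)+1\leq\kappa_{\cH}(\eps)+4.
\end{equation}
While the gap is at least $\eps$, we have $D_t(\eps')\leq R^2$, so the target is live.

\paragraph{The groups.}
For each guess, set
$$\omega=\hat P^\alpha,\qquad p=\lceil C_1\log\hat P\rceil,\qquad\Lambda=2^{18}p^2\omega,$$
where the universal constant $C_1$ is large enough that $3\hat P(2/3)^p\leq1/(3\Lambda)$ for all $\hat P\geq4$. Cut the grid into consecutive blocks of $\lceil\omega^2\rceil$ levels, the last possibly shorter. There are at most $4\hat P^{1-2\alpha}$ blocks. Each is a group with exponent $p$, coefficient $\beta=\Lambda$, entry time $t_0=\lceil\Lambda\rceil$, and mass $\Lambda^p$ at each level. Its score is
$$G_t(\eps)=9(t_0+3)+M_t^2X_t(\eps),\qquad X_t(\eps)=\frac{D_t(\eps)-D_0(\eps)}{\eps^2},$$
at live levels, and $\infty$ at the others.

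Property (G1) follows from Lemma~\ref{lem:step}. If $S\geq2\Lambda$ throughout a group, then
\begin{equation}\label{eq:smallY}
Y_t(c)=\sum(\Lambda/S)^p\leq1/(3\Lambda),
\end{equation}
so $\Psi_t(c)\geq0$. This gives the last part of (G2), and the rest of (G2) is clear for a finite sum.

For (G3), let the least value $S_*$ of $S$ be attained at $\eps_*$. Since $1\geq|w|\geq p(\Lambda/S_*)^{p+1}$, we have $S_*\geq\Lambda\geq12(p+1)$. Within a group, $F$ varies by at most $\omega^2/\hat P$. For a live level $\eps$, write
$$D_t(\eps)-D_t(\eps_*)=\big[D_0(\eps)-D_0(\eps_*)\big]+(\eps^2-\eps_*^2)X_t(\eps_*)+\eps^2\big[X_t(\eps)-X_t(\eps_*)\big].$$
As $X_t(\eps_*)\leq\hat R^24^i$, the first two terms total at most $5\hat R^2\omega^2/\hat P$ in absolute value. By~\eqref{eq:holder},
$$M_t^2\|z_t(\eps)-z_t(\eps_*)\|^2/\eps^2\leq5\omega^2+S(\eps).$$
When $\|g\|\leq2M_t$, it follows that
\begin{equation}\label{eq:together}
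\Big|u(\eps)-\frac{\eps_*}{\eps}u(\eps_*)\Big|\leq5\omega+2\sqrt{S(\eps)},\qquad\text{with }\frac12\leq\frac{\eps_*}{\eps}\leq2.
\end{equation}
Our choice of $\Lambda$ ensures $5\omega+2\sqrt{2S}\leq S/(64p)$ for all $S\geq\Lambda$. So if $u>S/(4p)$ at some level, \eqref{eq:together} gives $u(\eps_*)\geq S_*/(16p)$. Applying~\eqref{eq:together} again, every level with $S\leq2S_*$ has $u\geq S_*/(64p)$, and hence $u^2\geq S_*$. Thus $G_{t+1}-(c+1)\geq2S_*-1\geq\frac32S_*$ at every level. This gives $Y_{t+1}(c+1)\leq3\hat P(2/3)^pY_t(c)\leq Y_t(c)/3$, proving (G3).

\paragraph{The count.}
Suppose the gap is at least $\eps$ after $K$ calls. If the target's group has not entered, then $K=O(P^\alpha\log^2(2P))$ and we are done. Otherwise, note that every admitted guess has $\hat P\leq K^{1/\alpha}$. Since $(1-2\alpha)/\alpha=\alpha$, the number of admitted groups is
$$k=O(K^\alpha\log^2K).$$
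These groups have $\Lambda\leq K$ and $p=O(\log K)$, and their finite scores are at most $K^{O(1)}$. If $c_t\leq-2K$ at some $t\leq K$, then~\eqref{eq:smallY} gives $|w|\leq2p/|c_t|$ for each open group, and stationarity gives $|c_t|=O(k\log K)$. Thus $c_t\geq-K^{O(1)}$ in all cases, and $\Psi_t(c_t)\leq p\log S_*=O(\log^2K)$. The same bound then holds for closed groups.

Finally, $c_K$ is less than the target's score, which is at most $\kappa_{\cH}(\eps')+O(P^\alpha\log^2(2P))$. Proposition~\ref{prop:master} and~\eqref{eq:round} yield
$$K\leq\kappa_{\cH}(\eps)+O(P^\alpha\log^2(2P))+O(K^\alpha\log^4K).$$
Since $\kappa_{\cH}(\eps)\leq P$, this forces $K=O(P)$. Substituting back proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:any-lower}}

We build a history with one level whose projection is near $x_0$ and $k$ levels whose projections are far away. Progress at a far level will require a call that is useless for all the other levels.

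\paragraph{The hard history.}
Fix a large integer $T$ and set
$$k=\lceil T^\alpha\rceil,\qquad\lambda=\frac1{\sqrt{2T}},\qquad\rho=200T\lambda,\qquad\gamma=\frac1{20T},\qquad\eps_i=\lambda(2-2^{-i})\quad(0\leq i\leq k).$$
Take orthonormal vectors $e_0,b_1,\dots,b_{k+2},q_1,\dots,q_k$. For $1\leq j\leq k$, define the $1$-Lipschitz affine functions
\begin{gather*}
A_0(y)=\lambda+\ip{e_0}{y},\qquad A_j(y)=-\eps_{j-1}-\frac{\lambda2^{1-j}}{\rho}\ip{b_j}{y},\\
L_j(y)=\tfrac14\ip{2b_j-3b_{j+1}+b_{j+2}+q_j}{y}-2\lambda,
\end{gather*}
and let $U=-\gamma\sum_jL_j$. Note that $\max\{L_1,\dots,L_k,U\}\geq0$ everywhere.

The history $\cH$ returns $A_0$ at $x_0=0$ and $A_j$ at a point $x_j$, for $1\leq j\leq k$. To form $x_j$, start from $-\lambda e_0$, add the multiple of $b_j$ that makes $A_j$ vanish, and then add the multiples of $q_1,\dots,q_k$ that make $L_1,\dots,L_k$ vanish. At each of these $k+1$ points, the returned piece is maximal among all the functions just defined. At $x_0$ this uses $U(0)=2\gamma k\lambda\leq\lambda$. Also $\bar f=0$.

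The constraints defining $Z_{\cH}(\eps_i)$ involve separate coordinates, so
$$z^i:=z_{\cH}(\eps_i)=-(\lambda+\eps_i)e_0+\rho\sum_{j}h(i+1-j)\,b_j,\qquad h(m)=(1-2^{-m})_+.$$
The expression $2h(m)-3h(m-1)+h(m-2)$ equals $1$ at $m=1$ and $0$ at every other integer. Hence, for $1\leq i\leq k$,
\begin{equation}\label{eq:tents}
L_j(z^i)=-2\lambda\quad(j\neq i),\qquad U(z^i)=-\gamma(\rho/4-2k\lambda)\leq-2\lambda.
\end{equation}

\paragraph{The adversary.}
At query $t=1,\dots,T$, choose a unit vector $e_t$ orthogonal to all the vectors and points so far, including the current query. Add the $1$-Lipschitz piece
$$U_t(y)=U(y)+(1-\gamma k)\ip{e_t}{y}.$$
Answer with a piece that is maximal at the query among all $A_j$, all $L_j$ and $U_1,\dots,U_t$. At the current point and all earlier ones, $U_t$ equals $U$. So every value returned is nonnegative, and no earlier answer is changed. The resulting history $\cH'$ comes from a $1$-Lipschitz convex function and still has $\bar f=0$. We apply Corollary~\ref{cor:waste} with $M=1$ in two cases.

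\emph{Some $L_i$ is never returned.} By~\eqref{eq:tents}, $z^i\in Z_{\cH'}(\eps_i)$. Take $R^2=2k\rho^2\geq1$. Since $\|z^i\|^2\leq k\rho^2+9\lambda^2$, we have $\kappa_{\cH'}(\eps_i)=\kappa_{\cH}(\eps_i)\geq1$. Therefore $W(P)>T-2$, where $P=R^2/\eps_i^2=\Theta(kT^2)=\Theta(T^{1/\alpha})$.

\emph{Every $L_i$ is returned.} Then the set $E$ of indices $t$ for which $U_t$ is ever returned has at most $T-k$ elements. Since $\eps_0=\lambda$, $L_j(z^0)=-2\lambda$ and $U(z^0)=2\gamma k\lambda$, the point
$$z^0-\lambda\,\frac{1+2\gamma k}{1-\gamma k}\sum_{t\in E}e_t$$
lies in $Z_{\cH'}(\lambda)$. As $\gamma k\leq1/20$, we obtain
$$\frac{D_{\cH'}(\lambda)-D_{\cH}(\lambda)}{\lambda^2}\leq(T-k)(1+7\gamma k)\leq T-\frac k2.$$
Take $R=1$, so that $\kappa_{\cH}(\lambda)=2T-4$ and $\kappa_{\cH'}(\lambda)\geq1$. Then $W(P)>k/2-2$, where $P=2T$.

In both cases $P\geq T$ and $W(P)\geq c_0P^\alpha$ for a universal $c_0>0$. Letting $T\to\infty$ completes the proof.\qed

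\subsection{Proof of Theorem~\ref{thm:consistent}}

Here we replace the planning subproblem by the Prod update of~\cite{Prod}. At each history of the run, with $n$ records, build the grids of Section~\ref{subsec:any-upper} from that history. For each guess and each of its grid levels, open an account with wealth $\pi=n^{-2}\hat P^{-3}$ and rate $\theta=\eps/(8\hat M\hat R)\leq1/8$. The total wealth ever issued is at most $\sum_nn^{-2}\sum_{j\geq1}3j^216^{-j}<1$.

Query~\eqref{eq:query} with weight $\pi\theta$ on each live account. The sums converge because live levels have $\|z_t(\eps)\|\leq\hat R$, and a live account exists unless a minimizer has been found. If $\theta u\leq1/4$ for every live account, multiply the wealth of each by $1-2\theta u$. Otherwise skip the update. By~\eqref{eq:query}, updates preserve the total wealth, so no account's wealth exceeds $1$.

A skip means that $\ip{g}{z_t(\eps)-x}>2\hat M\hat R$ for some live account. If $\|g\|>\hat M$, then $\hat M<M$ and no account with this $\hat M$ is ever live again. Otherwise $\ip{g}{y-x}>0$ whenever $\|y\|\leq\hat R$. Then $\hat R<R$ and no account with this $\hat R$ is ever live again. So there are at most $2+\log_2(MR)$ skips.

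At an update, $\log(1-2\theta u)\geq\theta(1-(1+u)_+^2)$. For $u\geq-1$ this follows from $\log(1-y)\geq-y-y^2$ for $y\leq1/2$, and for $u<-1$ it follows by monotonicity. Suppose the gap is at least $\eps$ after $K$ calls from $\cH$, and consider the target's account opened at $\cH$. By Lemma~\ref{lem:step} and~\eqref{eq:round}, its gains $(1+u)_+^2$ sum to at most $\kappa_{\cH}(\eps)+4$. Its rate is at least $1/(8\sqrt{\hat P})$. Hence
$$K\leq\kappa_{\cH}(\eps)+6+\log_2(MR)+8\sqrt{\hat P}\log(n^2\hat P^3),$$
and $\hat P\leq64P$ finishes the proof.\qed

\section{The Optimal Overhead from the Initial Point}\label{sec:start}

Call a history \emph{initial} if it consists of the record at $x_0$ alone. Then $D_0(\eps)=\eps^2/\|g_0\|^2$, so $\kappa_{\cH}(\eps)\leq P-1$.

\begin{theorem}\label{thm:start-upper}
Let $W:[1,\infty)\to[1,\infty)$ be nondecreasing, and suppose that for all large $x$,
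$$\log^2x\leq W(x)\leq\sqrt x\qquad\text{and}\qquad W(W(x))\geq\log x.$$
There is a parameter-free method with overhead $CW$ from every initial history, where $C$ depends only on $W$.
\end{theorem}

\begin{theorem}\label{thm:start-lower}
Suppose a parameter-free method on $\ell^2$ has a nondecreasing overhead $W\geq0$ from every initial history, with the guarantee required only for $M=R=1$. Then $V(x)=74\,(W(4x^2)+4)\log x$ satisfies
$$V(V(x))\geq\log x\qquad\text{for all large }x.$$
\end{theorem}

For example, Theorem~\ref{thm:start-upper} applies to $W(x)=\exp((\log x)^a)$ for each $a\in(0,1)$. Theorem~\ref{thm:start-lower} excludes every power of $\log x$, for which $V(V(x))$ would be bounded by a power of $\log\log x$.

\subsection{Proof of Theorem~\ref{thm:start-upper}}

Index the levels by $s=1/\eps$. The vector $v_t(s)=s\,z_t(1/s)$ solves
\begin{equation}\label{eq:lift}
\Gamma_t(s):=s^2D_t(1/s)=\min_v\big\{\|v\|^2:\ \ip{g_i}{v}+s\,(f_i-\ip{g_i}{x_i}-\bar f)\leq-1\ \text{ for all }i\big\}.
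\end{equation}
The constraints are jointly linear in $(v,s)$, so $\Gamma_t$ is convex. For an initial history, $\Gamma_0$ is constant. The progress $\Gamma_t-\Gamma_0$ is therefore convex too, which lets a single group contain every level.

For $j=1,2,\dots$, let $\sigma_j=\exp(2^j)$ and let $t_j$ be the least integer $t\geq2$ with $W(t/2)\geq2^{j-1}$. Group $j$ consists of all $s>0$. It has entry time $t_j$, exponent $p=2$, coefficient $\beta=0$, measure $d\nu=ds/\sigma_j$, and score
$$G_t(s)=9(t_j+3)+M_t^2(\Gamma_t(s)-\Gamma_0)+s/\sigma_j.$$
The following lemma is proved in the appendix.

\begin{lemma}\label{lem:convex}
If the universal constant $B$ is large enough, these groups satisfy (G1)--(G3).
\end{lemma}

We may assume that $P$ is large, since bounded $P$ is handled by decreasing $\eps$ and enlarging $C$. Suppose the gap is at least $\eps$ after $K=\lceil\kappa_{\cH}(\eps)+CW(P)\rceil$ calls. Then $0\leq\kappa_{\cH}(\eps)\leq P$, so $CW(P)\leq K\leq2P$. Hence the number $k$ of admitted groups satisfies $2^k\leq2W(P)$.

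Put $s_\star=1/\eps\in[1,\sqrt P]$, and let $j$ be least with $2^j\geq\log P$. Then $\sigma_j\geq s_\star$. Since $2^{j-1}<\log P\leq W(W(P))$, we also have $t_j\leq2W(P)+1\leq K$. Evaluating this group's score at $s_\star$ gives
$$c_K\leq\kappa_{\cH}(\eps)+O(W(P)).$$

The interval $[s_\star,s_\star(1+1/P)]$ has length at least $1/P$. On it, $M^2\Gamma_K(s)\leq M^2R^2s^2\leq P+3$, so every admitted group has score at most $60P$. Thus group $j'$ has
$$\Psi_K(c)\leq2\log(60P-c)+\log P+2^{j'}.$$
For large $P$ we have $2Bk\leq60P$, and so $c+2Bk\log(60P-c)\leq\max\{c,0\}+2Bk\log(60P)$. Proposition~\ref{prop:master} now gives
$$K\leq\max\{c_K,0\}+O(k\log P+2^k)\leq\kappa_{\cH}(\eps)+O(W(P)),$$
using $k=O(\log P)$ and $\log^2P\leq W(P)$. The last implied constant does not depend on $C$, so a large $C$ gives a contradiction.\qed

\begin{remark}
If a floor $\eps_{\min}\leq\eps$ is supplied, one group with $\sigma=1/\eps_{\min}$ and entry time $0$ suffices. The same calculation then gives overhead $O(\log(2MR/\eps_{\min}))$.
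\end{remark}

\subsection{Proof of Theorem~\ref{thm:start-lower}}

We first show that for all integers $T\geq2$ and $J,L\geq1$ with $JL\leq T$,
\begin{equation}\label{eq:dichotomy}
W(4T)>J-3\qquad\text{or}\qquad W(T^{37J})>L-3.
\end{equation}
The adversary makes far queries useless for small levels and near queries useless for large ones. Set $\gamma=1/(100T^2)$, $\eps_{J+1}=1/\sqrt{4T}$ and $r_0=0$. For $j=J,\dots,1$, set
$$r_j=\frac{\eps_{j+1}}{50T},\qquad\eps_j=\frac{r_j}{300T^2}.$$

\paragraph{The adversary.}
Begin with the piece $\ip{e_0}{y}$ for a unit vector $e_0$, returned at $x_0$. Proceed in phases $j=1,\dots,J$. In phase $j$, a query $x$ is \emph{far} if $\|x\|>r_j$ and \emph{near} otherwise. At a far query, choose a unit vector $e$ orthogonal to all earlier such vectors, to $e_0$, and to all points so far, including $x$. Add the $1$-Lipschitz piece
$$y\mapsto(1-\gamma)\ip{e}{y}+\gamma\big(\ip{x/\|x\|}{y}-r_j\big).$$
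A near query adds no piece and ends the phase. Every query is answered with a maximal piece among those added so far. Stop when some phase has had $L$ far queries or when phase $J$ ends. This takes $t\leq T$ calls and produces a history $\cH'$.

These answers are consistent. A piece added in phase $j$ is negative at $x_0$ and at most $\gamma(\|x'\|-r_j)$ at any earlier query $x'$. If $x'$ was far in phase $j'\leq j$, its value was at least $\gamma(\|x'\|-r_{j'})>0$, and $r_j\geq r_{j'}$. If $x'$ was near in phase $j'<j$, its value was at least $-r_{j'}$, and $r_j\geq(1+1/\gamma)r_{j'}$. In neither case does the new piece exceed the old value.

\paragraph{The wasted calls.}
Let $j$ be the phase that had $L$ far queries, or $j=J+1$ if there was none. Then $\bar f\geq-r_{j-1}\geq-\eps_j/(50T)$. Consider $e_0$ together with the vectors $e$ from phases before $j$. Let $m\leq T+1$ be their number, and let $y$ be $-\theta$ times their sum, where $\theta=\eps_j(1+1/(10T))$. Then $\|y\|\leq\theta T$.

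The $m$ corresponding pieces are at most $-\theta(1-2\gamma T)\leq-\eps_j(1+1/(50T))$ at $y$. The pieces of phase $j$, if any, are at most $\gamma(\theta T-r_j)\leq-2\eps_j$. So $y\in Z_{\cH'}(\eps_j)$, and $\|y\|^2=m\theta^2\leq(m+1)\eps_j^2$. With $M=R=1$, this gives
$$\kappa_{\cH'}(\eps_j)\geq\eps_j^{-2}-m-1=\kappa_{\cH}(\eps_j)-m\geq1.$$
If $j=J+1$, then $m=t-J+1$ and $\eps_j^{-2}=4T$. Otherwise $m\leq t-L+1$ and $\eps_j^{-2}\leq4T(15000T^3)^{2J}\leq T^{37J}$. Corollary~\ref{cor:waste} gives~\eqref{eq:dichotomy}.

\paragraph{The functional inequality.}
On $[2,\infty)$, $V$ increases to infinity and $V\geq W+4$. For an integer $n\geq2$, take $T=n^2$, $L=n$ and $J=\lceil W(4n^2)\rceil+3$. If $J\leq n$, then~\eqref{eq:dichotomy} gives $W(e^{V(n)})>n-3$. If $J>n$, then $V(n)>n+1$. Either way, $V(e^{V(n)})>n+1$.

Given a large $x$, choose $n$ with $V(n)\leq\log x<V(n+1)$. Then $V(x)>n+1$, and so $V(V(x))\geq V(n+1)>\log x$.\qed

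\section{Conclusion}

The parameters of KLM can be removed at an additive cost in oracle calls, and for deterministic methods in infinite dimension this cost is unavoidable. It is governed by the functional square root of the logarithm from the initial point. From an arbitrary history it is $P^{\sqrt2-1}$, up to logarithmic factors.

Several questions remain. For one run that must be optimal from all of its histories at once, we place the exponent only in $[\sqrt2-1,1/2]$. The hard history in Theorem~\ref{thm:any-lower} is handed to the method and uses accuracies that are exponentially close together. The price may therefore be lower on a method's own histories, or when the accuracy need only be matched approximately. We have not addressed randomized methods, or implementations with small constants and limited memory.

\appendix

\section{Deferred Proof of Lemma~\ref{lem:convex}}

Property (G1) follows from Lemma~\ref{lem:step}. Consider an open group, write $\sigma=\sigma_j$, and extend $\Gamma_t$ and $v_t$ to $s=0$ by~\eqref{eq:lift}. The function $S$ is convex, lower semicontinuous and coercive on $[0,\infty)$, and it is finite on a half-line. Let its minimum $m>0$ be attained at $s_0$.

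\paragraph{Property (G2).}
The required integrals converge because $S\geq\max\{m,s/\sigma-c\}$ and $\|v_t(s)\|^2\leq G_t(s)+\Gamma_0$. On $[s_0,s_0+1]$, convexity bounds $S-m$ by a multiple of $s-s_0$ that does not depend on $c$. So $Y_t(c)\to\infty$ as $m\to0$. If $3\leq c\leq\frac13\inf G_t$, then $S\geq\max\{2c,s/\sigma-c\}$. This gives $Y_t(c)\leq5/(4c)\leq1$, that is, $\Psi_t(c)\geq0$.

\paragraph{Property (G3).}
Let $\ell>0$ be the length of the compact interval $I=\{s:S(s)\leq2m\}$. By convexity,
\begin{equation}\label{eq:shape}
S(s)\geq m\max\{1,|s-s_0|/\ell\},\qquad\text{and so}\qquad\int S^{-2}\,ds\leq\frac{4\ell}{m^2}.
\end{equation}
Let $\mu$ be the probability measure with density proportional to $S^{-2}$, so that $dw=2\,d\mu/S$. Since $\int_IS^{-3}\,ds\geq\ell/(8m^3)$, we have $|w|\geq1/(16m)$. Thus $|w|\leq1/B$ forces $m\geq B/16$. We may therefore take $m$ to exceed any universal constant, and in particular $12(p+1)=36$.

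Now assume the remaining hypotheses of (G3). With $y=u/S$, they give $\int y\,d\mu\geq-1/m$, and $y>1/8$ somewhere. Split
$$u(s)=A(s)+\ip{g}{v_t(s)-v_t(s_0)},\qquad A(s)=\ip{g}{v_t(s_0)-sx}.$$
The average of $v_t(s)$ and $v_t(s_0)$ is feasible in~\eqref{eq:lift} at $(s+s_0)/2$. By the parallelogram law,
$$m\leq S\Big(\frac{s+s_0}2\Big)\leq\frac{S(s)+m}2-\frac{M_t^2}4\|v_t(s)-v_t(s_0)\|^2.$$
Since $\|g\|\leq2M_t$, it follows that $|u-A|\leq3\sqrt S$, and hence $|y-A/S|\leq3/\sqrt m$.

Let $b=\max_I|A|/m$. The affine function $A$ has slope at most $2bm/\ell$ in absolute value, so~\eqref{eq:shape} gives $|A|\leq3bS$ everywhere. As $y>1/8$ somewhere and $m$ is large, we get $b\geq1/30$, and then $y\leq4b$ everywhere.

The average of $|A|$ over $I$ is at least a quarter of its maximum, because $A$ is affine. Using~\eqref{eq:shape} again,
$$\int\frac{|A|}S\,d\mu\geq\frac{bm\ell/4}{8m^3}\cdot\frac{m^2}{4\ell}=\frac b{128}.$$
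Therefore, for large $m$,
$$\int y_+\,d\mu=\frac12\int(|y|+y)\,d\mu\geq\frac12\Big(\frac b{128}-\frac3{\sqrt m}-\frac1m\Big)\geq\frac b{300}.$$
Since $y\leq4b$, the set $\{y\geq b/600\}$ has $\mu$-measure at least $1/2400$. On this set $u\geq S/18000$, so $u^2\geq S$ and $G_{t+1}-(c+1)\geq2S$. Elsewhere $G_{t+1}-(c+1)\geq S-1$. We conclude that, for large $m$,
$$\frac{Y_{t+1}(c+1)}{Y_t(c)}\leq\Big(1-\frac1m\Big)^{-2}-\frac34\cdot\frac1{2400}\leq1-\eta.$$
This proves (G3).\qed

\end{document}
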